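\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{open}{Open Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\MaxB}{\textup{\textsc{Max-CSP}}\ensuremath{(\mathcal{B})}}
\newcommand{\SurB}{\textup{\textsc{Max-Sur-CSP}}\ensuremath{(\mathcal{B})}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Opt}{\mathit{Opt}}

\begin{document}

\title{Approximating Maximum Surjective Constraint Satisfaction Problems with Disjoint Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
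For a fixed finite relational structure $\cB$, the problem \SurB{} asks for an assignment that uses every value of $\cB$ and satisfies as many of the given constraints as possible. Bach and Zhou proved that it has a PTAS whenever its unrestricted version \MaxB{} is in PO, and that it is APX-complete whenever \MaxB{} is. We give a simpler proof of this theorem, and of the underlying fact that a polynomial-time approximation ratio $r$ for \MaxB{} yields the ratio $r-\epsilon$ for \SurB{}, for every fixed $\epsilon>0$. Earlier proofs make a solution surjective by changing variables that are drawn at random or ranked by their contribution to its value. We re-optimize an \emph{arbitrary} set of variables of a suitable constant size. The analysis is one count: a constraint of arity $k$ meets at most $k$ disjoint blocks of variables.
\end{abstract}

\section{Introduction}

In the constraint satisfaction problem CSP($\cB$), one is given variables and constraints built from the relations of a fixed finite structure $\cB$, and has to decide whether all the constraints can be satisfied at once. Bulatov \cite{Bulatov} and Zhuk \cite{ZhukCSP} proved that every such problem is in P or NP-complete.

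The optimization version \MaxB{} asks to satisfy as many constraints as possible. It is in PO or APX-complete when $\cB$ has two elements \cite{Creignou,CKS} or three elements \cite{JKK}. The surjective version of the decision problem asks for a satisfying assignment in which every value occurs (see the survey \cite{BKM}). This requirement can make a trivial problem NP-hard, as it does for No-Rainbow-Coloring \cite{ZhukRainbow}.

The problem \SurB{}, studied by Bach and Zhou \cite{BZ}, combines the two versions. Their main theorem states that a dichotomy between PO and APX-complete for \MaxB{} implies a dichotomy between PTAS and APX-complete for \SurB{}. Hardness is transferred by adding unused variables. The substance of the theorem is the other direction, where an assignment must be made surjective at a small loss. Bach and Zhou give the missing values to random variables whose current value is repeated, bound the probability that a constraint is damaged, and derandomize.

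The simplest earlier proof that we know is due to Fulla, Uppman, and \v{Z}ivn\'y \cite[Section~3.3]{FUZ}. They solve small instances exhaustively. On a large instance they attach to each variable its \emph{contribution}, the total value of the constraints containing it, and bound the sum of all contributions. They then select the $|B|$ variables of least contribution, map these bijectively onto the domain $B$, and bound the loss by the share of that sum which these variables carry.

That proof is already short. In this article we shorten it by removing the contributions, the selection, and the estimates attached to them. There is no need to look for cheap variables, because every set of $\lceil k/\epsilon\rceil\,|B|$ variables will do, where $k$ is the largest arity. Our algorithm takes any such set (or all the variables, if there are fewer) and returns the best surjective assignment that agrees with the given one elsewhere. To analyze it, we cut the set into blocks of size $|B|$ and observe that a constraint meets at most $k$ of them.

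The theorems below are those of \cite{BZ}; our contribution is the proof of Theorem~\ref{approx}. The padding argument for hardness is taken from \cite{BZ}. Mapping $|B|$ variables bijectively onto $B$, and solving small instances exactly, both occur in \cite{BZ} and \cite{FUZ}. Trying several disjoint parts and sacrificing the least harmful one is the idea behind the shifting technique of Baker \cite{Baker} and of Hochbaum and Maass \cite{HM}.

Section~2 fixes the notation. Section~3 transfers hardness from \MaxB{} to \SurB{}, and Section~4 transfers algorithms. Section~5 deduces the conditional dichotomy, together with its unconditional cases on two and three elements. Section~6 discusses the limits of the result.

\section{Preliminaries}

Throughout, $\cB$ is a fixed structure with a finite nonempty domain $B$ and finitely many relations, each of arity at most $k$, where $k\geq1$. An \emph{instance} is a finite structure $\cA$ of the same signature, with domain $A$. The elements of $A$ are called \emph{variables}. A \emph{constraint} consists of a relation symbol $R$ and a tuple $(a_1,\dots,a_\ell)\in R^{\cA}$. An \emph{assignment} $h\colon A\to B$ \emph{satisfies} this constraint if $(h(a_1),\dots,h(a_\ell))\in R^{\cB}$. The number of constraints satisfied by $h$ is its \emph{value} $\Val(h)$.

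\MaxB{} is the problem of maximizing $\Val$ over all assignments, and its optimum is written $\Opt(\cA)$. \SurB{} is the problem of maximizing $\Val$ over the surjective assignments, for instances with $|A|\geq|B|$, and its optimum is written $\Opt^*(\cA)$. Clearly $\Opt^*(\cA)\leq\Opt(\cA)$.

\begin{example}\label{rainbow}
Let $B=\{0,1,2\}$, with one ternary relation that consists of the triples having a repeated entry. Constant assignments satisfy every constraint, so \MaxB{} is trivial. Deciding whether a surjective assignment satisfies every constraint is the \emph{No-Rainbow-Coloring problem}, which is NP-hard \cite{ZhukRainbow}.
\end{example}

We use the standard notions of \cite{CKS}, with ratios written as numbers at most~$1$.

\begin{definition}
A feasible solution is \emph{$r$-approximate} if its value is at least $r$ times the optimum. A problem is \emph{$r$-approximable} if a deterministic polynomial-time algorithm finds such a solution on every instance. An NP maximization problem is in \emph{PO} if it is $1$-approximable, and in \emph{APX} if it is $r$-approximable for some $r>0$. It is in \emph{PTAS} if one algorithm, given an instance and a rational $\epsilon>0$, finds a $(1-\epsilon)$-approximate solution in time polynomial for each fixed $\epsilon$.
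\end{definition}

\begin{definition}
An \emph{AP-reduction} from $\Pi_1$ to $\Pi_2$ consists of polynomial-time maps $F,G$ and a constant $\alpha$. The map $F$ sends each instance $I$ of $\Pi_1$ to an instance of $\Pi_2$. For every $r\leq1$, the map $G$ turns $I$ and an $r$-approximate solution of $F(I)$ into a $(1-\alpha(1-r)-o(1))$-approximate solution of $I$, where $o(1)$ refers to the size of $I$. A problem is \emph{APX-hard} if every problem in APX has an AP-reduction to it, and \emph{APX-complete} if it also belongs to APX.
\end{definition}

AP-reductions compose \cite{CKS}. An APX-hard problem has no PTAS unless $\mathrm{P}=\mathrm{NP}$ \cite{ALMSS,CKS}; this fact serves only to show that the two sides of the dichotomy are disjoint.

\section{Inapproximability for \SurB}

We begin with the easy direction, for which we repeat the argument of \cite{BZ}.

\begin{proposition}\label{hard}
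If \MaxB{} is APX-hard, then so is \SurB{}. If \MaxB{} is not $r$-approximable, where $r\in(0,1]$, then neither is \SurB{}.
\end{proposition}

\begin{proof}
Form $\cA'$ from $\cA$ by adding $|B|$ variables that occur in no constraint. Every assignment of $\cA$ extends to a surjective assignment of $\cA'$, and restricting an assignment to $A$ does not change its value. Hence $\Opt^*(\cA')=\Opt(\cA)$, and every $r$-approximate surjective solution of $\cA'$ restricts to an $r$-approximate solution of $\cA$. This is an AP-reduction that preserves the ratio exactly, which gives both claims.
\end{proof}

\section{Approximability for \SurB}

We now turn to the main step.

\begin{theorem}\label{approx}
Let $r\in(0,1]$. If \MaxB{} is $r$-approximable, then \SurB{} is $(r-\epsilon)$-approximable for every $\epsilon>0$.
\end{theorem}

\begin{proof}
We may take $\epsilon<1$ rational. Put $t=\lceil k/\epsilon\rceil$, and let $W$ be any set of $\min(t|B|,|A|)$ variables. The algorithm is:
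\begin{quote}
Compute an $r$-approximate solution $h$ of \MaxB{}. Return a best surjective assignment $g$ that agrees with $h$ outside $W$.
\end{quote}
There are at most $|B|^{t|B|}$ assignments to try, a number independent of the instance. If $W=A$, then $g$ is optimal.

Otherwise, cut $W$ into $t$ blocks of size $|B|$. Let $h_j$ be $h$ overwritten on the $j$-th block by a bijection onto $B$. Each $h_j$ is surjective and agrees with $h$ outside $W$. A constraint meets at most $k$ blocks, so if $h$ satisfies it, then so do at least $t-k$ of $h_1,\dots,h_t$. Therefore
\[
\Val(g)\;\geq\;\frac1t\sum_{j=1}^t\Val(h_j)\;\geq\;\Big(1-\frac kt\Big)\Val(h)\;\geq\;(r-\epsilon)\,\Opt^*(\cA),
\]
where the last step uses $k/t\leq\epsilon$ and $\Val(h)\geq r\,\Opt(\cA)\geq r\,\Opt^*(\cA)$.
\end{proof}

\begin{corollary}\label{classes}
If \MaxB{} is in PO, then \SurB{} is in PTAS. If \MaxB{} is in APX, then so is \SurB{}.
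\end{corollary}

\begin{proof}
For the first claim, run the algorithm above with $r=1$ and with $\epsilon$ as an input. For the second, take $\epsilon=r/2$.
\end{proof}

\begin{remark}
The same proof covers the weighted and valued setting of \cite{FUZ}, where $\Val$ is a sum of nonnegative terms, each depending on at most $k$ variables. Each term keeps its value in at least $t-k$ of the $h_j$, and is nonnegative in the others. Moreover, once $h$ is known, the algorithm only compares values of complete assignments. Unlike a selection by contributions, it needs no access to the individual terms.
\end{remark}

\section{Complexity dichotomy for \SurB}

Putting the two directions together gives the main theorem of \cite{BZ}, one structure at a time.

\begin{theorem}\label{dichotomy}
Let $\cB$ be a finite relational structure with a finite signature.
\begin{enumerate}
\item If \MaxB{} is in PO, then \SurB{} is in PTAS, and is not APX-hard unless $\mathrm{P}=\mathrm{NP}$.
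\item If \MaxB{} is APX-complete, then \SurB{} is APX-complete.
\end{enumerate}
Hence, on any class of such structures where \MaxB{} has a dichotomy between PO and APX-complete, \SurB{} has a dichotomy between PTAS and APX-complete.
\end{theorem}

\begin{proof}
Corollary~\ref{classes} gives membership in PTAS in the first case and in APX in the second. A PTAS rules out APX-hardness unless $\mathrm{P}=\mathrm{NP}$. Proposition~\ref{hard} gives the hardness in the second case.
\end{proof}

On small domains the hypothesis is supplied by known classifications of \MaxB{}, which we quote as in \cite{BZ}. Empty relations contribute nothing to the value, so we assume below that they have been removed from $\cB$.

\subsection{On the Boolean domain}

\begin{definition}
A structure on $\{0,1\}$ is \emph{$0$-valid} (\emph{$1$-valid}) if each of its relations contains the all-zero (all-one) tuple. It is \emph{$2$-monotone} if each of its relations is defined by a conjunction of variables, by a conjunction of negated variables, or by the disjunction of one conjunction of each kind.
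\end{definition}

\MaxB{} is in PO for these three kinds of structure, and is APX-complete for all other Boolean structures \cite{Creignou,CKS}. Theorem~\ref{dichotomy} therefore yields the following.

\begin{corollary}
Let $B=\{0,1\}$, and let all relations of $\cB$ be nonempty. Then \SurB{} is in PTAS when $\cB$ is $0$-valid, $1$-valid or $2$-monotone, and is APX-complete in every other case.
\end{corollary}

\subsection{On 3-element domains}

Jonsson, Klasson, and Krokhin proved that \MaxB{} is in PO or APX-complete whenever $|B|=3$ (see \cite[Theorem~3.1]{JKK} and the reduction to cores that precedes it). Theorem~\ref{dichotomy} applies again.

\begin{corollary}
If $|B|=3$, then \SurB{} is in PTAS or APX-complete.
\end{corollary}

\section{Further research}

The algorithm of Theorem~\ref{approx} takes time exponential in $1/\epsilon$. Unless $\mathrm{P}=\mathrm{NP}$, this dependence cannot be made polynomial for all $\cB$. Indeed, take the structure of Example~\ref{rainbow}, for which $r=1$. On an instance with $M$ constraints, a $(1-\frac1{M+1})$-approximate surjective solution is optimal, and so it decides No-Rainbow-Coloring.

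The same example shows that, unless $\mathrm{P}=\mathrm{NP}$, the loss $\epsilon$ cannot be dropped when $r=1$. Our proof does not settle the case of smaller ratios, which is a variant of the first open problem of \cite{BZ}.

\begin{open}
Suppose that \MaxB{} is $r$-approximable, where $0<r<1$. Must \SurB{} be $r$-approximable as well?
\end{open}

\end{document}
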